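# The Width of Exact Equivariance: Symmetry Slippage for Every Compact Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant architecture can obey more symmetries than it was built for. Hume, Bamberger and Bronstein call this *symmetry slippage* and trace it to particular design choices. We ask how large a network must be before any design can avoid it. For steerable networks and compact groups $H\le \mathrm O(n)$, the worst-case width is $2^{\Theta(n)}$. For large $n$, an $\mathrm{SO}(n)$-network is forced to be $\mathrm O(n)$-invariant unless it has an irreducible feature of dimension at least $\binom n{\lceil n/3\rceil}$, and this threshold is exact. Products of copies of $\mathrm{SU}(2)$ can also require exponential width. Conversely, every compact subgroup of $\mathrm O(n)$ is the exact symmetry group of a steerable architecture of width $C^n$, for an absolute constant $C$. For noncompact reductive groups, such a width removes all slippage except that caused by Zariski closure.

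## 1 Introduction

Equivariant learning starts from a group $H$ and assembles an architecture $\mathscr A$ from layers that commute with it. This guarantees $H\le\operatorname{Sym}\mathscr A$, where $\operatorname{Sym}\mathscr A$ is the group obeyed at every parameter value. Hume, Bamberger and Bronstein (2026) show that the inclusion is often strict. They identify mechanisms responsible for this, and repair it by appending features called *grippage encodings* (GEs). They note that a GE need not achieve $\operatorname{Sym}\mathscr A=H$.

Their work suggests a quantitative question. Give the designer free choice of depth, hidden representations and activations. *How wide must an equivariant network be to have exactly the prescribed symmetry?*

Classical invariant theory does not settle this. Every compact $H\le\mathrm O(n)$ is the stabilizer of finitely many tensors, but cyclic groups in the plane show that their order is not bounded in terms of $n$. Even $\mathrm{SO}(n)$ needs a tensor of order $n$, which lives in a space of dimension $n^n$. We answer the question for steerable networks, up to the base of the exponential. Our contributions are:

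- **(Creation)** Narrowness alone forces slippage. We find the exact feature dimension at which $\mathrm{SO}(n)$-networks can first detect orientation (Theorem 2). We also give an exponential obstruction for groups whose simple factors all have rank one (Proposition 3).
- **(Correction)** Width $C^n$ suffices for every compact $H\le\mathrm O(n)$, however many components it has (Theorem 4). This is the main result.
- **(Computation)** For reductive groups preserving a nondegenerate quadratic form, the smallest symmetry group attainable with algebraic features is the Zariski closure. It is attained at width $C^n$ (Corollary 6).

Related work is in Appendix A, and all proofs are in Appendix B.

## 2 Background and Motivation

**Transformation Laws.** An input is a list of $n$ vectors in $\mathbb R^n$. We identify the input space $X$ with the real $n\times n$ matrices, on which $\mathrm{GL}_n(\mathbb R)$ acts from the left. Outputs are scalars. For an architecture $\mathscr A=(f^\theta)_\theta$, put
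$$\operatorname{Sym}\mathscr A=\{g\in \mathrm{GL}_n(\mathbb R): f^\theta(gx)=f^\theta(x)\text{ for all }\theta,x\}.$$
This is the realized law of Hume et al., with ambient input group $\mathrm{GL}_n(\mathbb R)$ and trivial output group. Slippage means $\operatorname{Sym}\mathscr A\ne H$.

**Steerable Architectures.** We use the following model.

**Definition 1.** A *steerable architecture* for $H$ is a sequence of finite-dimensional real representations $X=Z_0,Z_1,\dots,Z_L=\mathbb R$, the last one trivial, joined by layers of two kinds.

- A *quadratic layer* ranges over the equivariant polynomial maps $Z_{\ell-1}\to Z_\ell$ of degree at most two.
- An *activation layer* applies functions from an arbitrary family to the invariant channels, and leaves the other isotypic components unchanged.

A *network* is one choice of layer maps. The *width* is $\max_\ell\dim Z_\ell$. The *feature types* are the irreducible summands of the $Z_\ell$.

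Compositions of these layers include equivariant linear maps, biases, Clebsch–Gordan products, gates, norm nonlinearities, and attention with invariant scores. All constants implied by $O(\cdot)$ below are absolute.

## 3 Creating Symmetry Slippage

Our first result is a case of *group-closure* in the sense of Hume et al. Its only hypothesis on the architecture concerns size.

**Theorem 2.** *Let $n\ge5$ be odd, or even and sufficiently large. If every feature type of a steerable architecture $\mathscr A$ for $\mathrm{SO}(n)$ has dimension less than $\binom n{\lceil n/3\rceil}$, then $\mathrm O(n)\le\operatorname{Sym}\mathscr A$. There is an architecture with $\operatorname{Sym}\mathscr A=\mathrm{SO}(n)$ whose feature types have dimension at most $\binom n{\lceil n/3\rceil}$.*

The threshold grows roughly like $1.89^n$, and neither depth nor extra channels can lower it. In contrast, the GE $x\mapsto\det x$ removes this slippage with $O(n^3)$ operations, because Gaussian elimination need not be equivariant at intermediate steps. A GE can therefore be exponentially cheaper than every steerable repair.

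*Remark.* The lower bound also holds for inputs in $\mathfrak{so}(n)=\Lambda^2\mathbb R^n$. For even $n$, a reflection induces an outer automorphism of this Lie algebra. Hume et al. observed slippage from inner to outer automorphisms in Lie Neurons (Lin et al., 2024). In type $\mathsf D$ it affects every steerable architecture of subexponential width.

Large simple factors are not the only obstruction.

**Proposition 3.** *There is $c>0$ such that, for infinitely many $n$, some connected $H\le\mathrm O(n)$ is a quotient of a product of copies of $\mathrm{SU}(2)$ and has the following property. Every steerable architecture for $H$ whose feature types have dimension less than $2^{cn}$ exhibits slippage.*

## 4 Correcting Symmetry Slippage

No compact group requires more than exponential width.

**Theorem 4.** *There is an absolute constant $C$ such that every compact $H\le\mathrm O(n)$ has a steerable architecture $\mathscr A$ of width at most $C^n$, with quadratic layers only, satisfying $\operatorname{Sym}\mathscr A=H$. Moreover, one of its networks has zero set exactly $H\subset X$.*

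The bound counts every channel of every layer. It does not depend on the order of $H$ or on the degrees of its invariants.

The proof evaluates invariants of high order one argument at a time. The *cut rank* of an $l$-linear form on $W$ is the largest rank of the pairings $W^{\otimes j}\times W^{\otimes(l-j)}\to\mathbb C$ that it defines. This measures the memory needed for such an evaluation. We first treat groups with no semisimple part.

**Proposition 5.** *Let $W$ be a faithful, self-dual, $n$-dimensional unitary representation of a compact group $\Gamma$. Let $K\le\Gamma$ be closed, with abelian identity component. Then $K$ is the stabilizer in $\Gamma$ of a family of multilinear forms on $W$ of cut rank $2^{O(n)}$.*

After passing to a subgroup of index $2^{O(n)}$, a general $H$ factors as $SK$, with $S$ semisimple and $K$ as above. The network replaces each irreducible $S$-module in its input by the minuscule module with the same central character. Minuscule modules can be multiplied indefinitely inside a space of dimension $2^{O(n)}$. This lets us lift the forms defining $K$ to forms defining $H$.

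## 5 Computing Symmetry Slippage

For noncompact groups, Hume et al. show that polynomial layers enlarge $H$ to its Zariski closure. At exponential width, no further slippage is forced.

**Corollary 6.** *Let $H\le\mathrm O(p,q)$, with $p+q=n$, have reductive Zariski closure $\mathbf H\le\mathrm{GL}_n(\mathbb C)$. Consider steerable architectures for $H$ whose hidden spaces are algebraic representations of $\mathbf H(\mathbb R)$. All of them satisfy $\mathbf H(\mathbb R)\le\operatorname{Sym}\mathscr A$, and one of width $2^{O(n)}$ attains equality.*

This includes Lorentz groups. It also includes every reductive matrix group acting jointly on vectors and covectors.

## 6 Discussion

For compact groups, slippage can always be removed at simply exponential width, and sometimes at no smaller width. We have not optimized $C$, and we do not know whether $\mathrm{SO}(n)$ has the largest exponential rate. Theorem 4 gives no bound on depth and says nothing about what training finds. Its proof uses the classification of finite simple groups, through Lemma 9. The lower bounds do not apply to layers of unrestricted degree, since one layer of degree $n$ computes the determinant.

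## References

- L. Babai. Graph isomorphism in quasipolynomial time. STOC, 2016.
- I. Batatia, M. Geiger, J. Munoz, T. Smidt, L. Silberman, C. Ortner. A general framework for equivariant neural networks on reductive Lie groups. NeurIPS, 2023.
- E. Ben-Sasson, A. Wigderson. Short proofs are narrow. *J. ACM* 48, 2001.
- M. Collins. Bounds for finite primitive complex linear groups. *J. Algebra* 319, 2008.
- A. Dawar, G. Wilsenach. Lower bounds for symmetric circuits for the determinant. ITCS, 2022.
- N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. ICLR, 2021.
- M. Finzi, M. Welling, A. G. Wilson. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. ICML, 2021.
- G. D. Forney, M. Trott. The dynamics of group codes. *IEEE Trans. Inf. Theory* 39, 1993.
- J. Hume, J. Bamberger, M. Bronstein. Symmetry slippage in equivariant ML: creation, computation, and corrections. arXiv:2611.36912, 2026.
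- R. Kondor, Z. Lin, S. Trivedi. Clebsch–Gordan nets. NeurIPS, 2018.
- S. Kumar. Proof of the Parthasarathy–Ranga Rao–Varadarajan conjecture. *Invent. Math.* 93, 1988.
- V. Landazuri, G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32, 1974.
- J. M. Landsberg, N. Ressayre. Permanent v. determinant: an exponential lower bound assuming symmetry. ITCS, 2016.
- M. Liebeck. On graphs whose full automorphism group is an alternating group or a finite classical group. *Proc. London Math. Soc.* 47, 1983.
- T.-Y. Lin, M. Zhu, M. Ghaffari. Lie Neurons. ICML, 2024.
- H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019.
- N. Nisan. Lower bounds for non-commutative computation. STOC, 1991.
- A. Onishchik, E. Vinberg. *Lie Groups and Algebraic Groups.* Springer, 1990.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
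- C. Praeger, J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.* 12, 1980.
- R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra* 45, 1977.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML, 2020.
- S. Ravanbakhsh, J. Schneider, B. Póczos. Equivariance through parameter-sharing. ICML, 2017.
- I. Schur. Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *J. Reine Angew. Math.* 139, 1911.
- J. Stembridge. The partial order of dominant weights. *Adv. Math.* 136, 1998.
- N. Thomas et al. Tensor field networks. arXiv:1802.08219, 2018.
- H. Wielandt. Eine Verallgemeinerung der invarianten Untergruppen. *Math. Z.* 45, 1939.

## A Related Work

**Exact Symmetry and Universality.** Ravanbakhsh et al. (2017) studied exact symmetry for permutation layers. For finite groups, universality is known with high-order tensors (Maron et al., 2019) or regular representations (Ravanbakhsh, 2020). Both constructions can have superexponential size. Pacini et al. (2025) study the role of depth.

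Definition 1 abstracts the networks of Thomas et al. (2018), Kondor et al. (2018) and Finzi et al. (2021). The universality theorems of Dym and Maron (2021) and Batatia et al. (2023) let the feature types grow without bound. We know of no earlier simply exponential bound covering all compact groups.

**The Cost of Symmetric Computation.** The reflection argument for Theorem 2 is a continuous counterpart of support arguments for alternating groups (Liebeck, 1983; Maron et al., 2019). Landsberg and Ressayre (2016) and Dawar and Wilsenach (2022) prove exponential lower bounds for the determinant in other symmetric models. Proposition 3 adapts the expander parity argument used for Tseitin formulas (Ben-Sasson and Wigderson, 2001).

**Tools.** Evaluating a form through its cut spaces is due to Nisan (1991). The index in Lemma 8 is the size of the state space of Forney and Trott (1993). Localizing large alternating quotients is a theme of Babai (2016). The analysis of primitive linear groups follows the standard approach found in Collins (2008).

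## B Elaborations and Proofs

### B.1 Proofs from Section 3

**Proof of Theorem 2.** Suppose a highest weight $\lambda$ of $\mathrm{SO}(n)$ has exactly $k$ nonzero entries. If $k<n/2$, then $\lambda-(1^k)$ is dominant, so Weyl's dimension formula gives dimension at least $\binom nk$. If $k=n/2$, subtracting $(1,\dots,1,\pm1)$ gives dimension at least $\frac12\binom n{n/2}$. This exceeds the threshold for large $n$.

Every feature type therefore has $k<n/3$. Such a type is the space $[\lambda]$ of real traceless tensors of shape $\lambda$. Let $\mathrm O(n)$ act on it tensorially. This gives the usual action on the input and the trivial action on invariant channels.

The module $[\lambda]$ is a quotient of the Schur module $S_\lambda(\mathbb R^n)$. By irreducibility under $\mathrm{GL}_n$, the latter is spanned by the spaces $S_\lambda(U)$ with $\dim U=k$. Hence $[\lambda]$ is spanned by vectors each of which is fixed by the pointwise stabilizer of a subspace of dimension less than $n/3$.

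Let $T$ be an $\mathrm{SO}(n)$-invariant trilinear form on three feature types. The form $T-\rho T$ is the same for every reflection $\rho$. Any three of the spanning vectors are fixed by a common reflection, since their subspaces do not span $\mathbb R^n$. Thus $T-\rho T=0$.

The components of a quadratic layer are such forms, possibly with trivial arguments. So every quadratic layer is $\mathrm O(n)$-equivariant. Activation layers are too, which proves the lower bound.

Conversely, write $n=a+b+c$ with $a,b,c\le\lceil n/3\rceil$. Split the input vectors into groups of these sizes, and form their wedge products $\xi,\eta,\zeta$ one vector at a time. One layer computes the Hodge dual $*(\xi\wedge\eta)\in\Lambda^c\mathbb R^n$. The next pairs it with $\zeta$ to give $\pm\det x$. The determinant and the pairwise inner products have joint stabilizer $\mathrm{SO}(n)$. ∎

**Proof of Proposition 3.** Take a connected $4$-regular expander on $m$ vertices. For an absolute $\varepsilon>0$, every vertex set $U$ with $m/3\le|U|\le2m/3$ has edge boundary $|\partial U|\ge\varepsilon m$.

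Put a copy of $\mathrm{SU}(2)$ on each edge. Assign to each vertex $v$ the real form of $\bigotimes_{e\ni v}\mathbb C^2$. The direct sum has dimension $n=16m$. Let $H\le\mathrm O(n)$ be the image of the product group.

Let $g$ negate the summand of one vertex $v_0$ and fix the others. Contracting along all edges gives a nonzero $H$-invariant that is linear in each summand. It changes sign under $g$, so $g\notin H$.

The central character of an irreducible $H$-module $Z$ records the edges that carry half-integer spin. Since $Z$ occurs in a tensor power of $\mathbb R^n$, this edge set is a boundary $\partial U$, and $\dim Z\ge2^{|\partial U|}$. If $\dim Z<2^{\varepsilon m}$, there is a unique such set $U=U_Z$ with $|U|<m/3$. Let $g$ act on $Z$ by $-1$ if $v_0\in U_Z$, and by $1$ otherwise. This agrees with its action on the input and is trivial on invariant channels.

A nonzero invariant trilinear form on three such types forces $\partial(U_1\triangle U_2\triangle U_3)=\emptyset$. This symmetric difference has fewer than $m$ vertices, so it is empty by connectedness. Every layer therefore commutes with $g$. ∎

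### B.2 Narrow Networks

From now on we use complex representations, viewed as real ones of twice the dimension. Put $V=\mathbb C^n$. Call a network *narrow* if it has only quadratic layers and width $2^{O(n)}$. We allow it to end in any representation. The constructions below are nested a bounded number of times, so the implied constant stays absolute.

Let $H\le\widehat H\le\mathrm O(n)$ be compact. An $\widehat H$-module $Z$ is *available* if there are narrow $\widehat H$-networks $f_i:X\to Z$ whose values $f_i(\mathrm{Id})$ span $Z$. The modules $\mathbb C$ and $V$ are available. So are summands of available modules, and their direct sums of total dimension $2^{O(n)}$. We also have the following rule.

**Chain rule.** *Suppose $Z_0$ and $Y$ are available, and there are equivariant surjections $Z_t\otimes Y\to Z_{t+1}$ with every $\dim Z_t\le2^{O(n)}$. Then every $Z_t$ is available.*

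Indeed, the network stores the input, one vector in $Z_t$, and the workspace of one $Y$-valued network. The workspace is reused, so the width does not depend on the length of the chain.

Define
$$G=\{g\in X: f(g)=f(\mathrm{Id})\text{ for every narrow scalar }H\text{-network }f\}.$$
Then $HG=G$. Inner products show that $G\subseteq\mathrm O(n)$.

**Lemma 7.** *Let $Z$ be an available $\widehat H$-module, and let $\tau$ be an $H$-invariant multilinear form on $Z$ of cut rank $2^{O(n)}$. Then every $g\in G\cap\widehat H$ fixes $\tau$.*

*Proof.* Put $B_j=Z^{\otimes j}/\{\xi:\tau(\xi\otimes\cdot)=0\}$. These are $H$-modules of dimension at most the cut rank, and the maps $B_j\otimes Z\to B_{j+1}$ are well defined and equivariant. As in the chain rule, a narrow $H$-network computes $\tau(f_{i_1}(x),\dots,f_{i_l}(x))$. Compare its values at $g$ and $\mathrm{Id}$. Since $f_i(g)=gf_i(\mathrm{Id})$ and the $f_i(\mathrm{Id})$ span $Z$, the claim follows. ∎

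### B.3 Ordering a Permutation Action

For a group $Q$ of permutations of $\Omega$, let $Q[\Sigma]$ be the subgroup of elements supported in $\Sigma\subseteq\Omega$.

**Lemma 8.** *Let $|\Omega|=n$.*

*(a) The orders of the abelian composition factors of $Q$ have product $2^{O(n)}$.*

*(b) There is an ordering of $\Omega$ such that $Q[\Sigma]\times Q[\Omega\setminus\Sigma]$ has index $2^{O(n)}$ in $Q$ for every initial segment $\Sigma$.*

An *atom* of a finite group is a perfect subnormal subgroup $M$ with a unique maximal normal subgroup $M^*$. Its *head* is $M/M^*$. We use three facts from the theory of Wielandt (1939).

- **(A1)** Atoms correspond bijectively to the nonabelian factors $N/N'$ of any composition series, with $MN'=N$ and $M\cap N'=M^*$.
- **(A2)** A homomorphism maps the atoms outside its kernel injectively to atoms of its image, preserving heads.
- **(A3)** If $M,M'$ are atoms and $M\not\le M'$, then $M'$ normalizes $M$.

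Note that an atom contained in a subgroup is an atom of that subgroup.

*Proof.* Choose a maximal chain of block systems on each orbit. A nonsingleton block $B$ has $k_B$ children, each of size $\beta_B$. Its stabilizer induces a primitive group $P_B$ on the children. Counting edges of the block forest gives $\sum_Bk_B\le2n$.

Call $B$ *giant* if $k_B\ge25$ and $P_B\ge\mathrm{Alt}_{k_B}$. A primitive group of degree $k$ not containing $\mathrm{Alt}_k$ has order less than $4^k$ (Praeger and Saxl, 1980). So $|P_B|\le25^{k_B}$ for every nongiant block.

The kernels on successive block systems form a normal series. Its factors are subdirect products of normal subgroups of the $P_B$. Hence the composition factors of $Q$ occur, with multiplicity, among those of the $P_B$. A giant $P_B$ has at most one abelian factor, of order two. This proves (a).

*Step 1: thin atoms.* Call $B$ a *node* of an atom $M$ if $M$ stabilizes $B$ and moves one of its children. The nodes cover the support of $M$. By (A2), the heads of the atoms with node $B$ have orders whose product is at most $|P_B|$. A giant block is a node of at most one atom, which induces $\mathrm{Alt}_{k_B}$ on its children.

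Suppose all nodes of $M$ are giant. Then they are disjoint and have a common number $k$ of children. The actions on their children are equivalent, since $k\ne6$. Uniting corresponding children partitions the support into $k$ *rows* of size $b=\sum_B\beta_B$, the sum being over the nodes. The atom permutes the rows as $\mathrm{Alt}_k$, with kernel $M^*$. Call $M$ *thin* if all its nodes are giant and $b<\sqrt k$.

We claim that $\sum\log|M/M^*|=O(n)$, summed over the atoms that are not thin. There are three cases.

- Atoms with a nongiant node contribute $O(\sum_B k_B)$ in total.
- If $M$ has a giant node with $\beta_B\ge k^{1/4}$, charge $k\log k\le4|B|\log\beta_B/\beta_B$ evenly to the points of $B$. The numbers $\beta_B$ at least double along the blocks above a point, so each point receives $O(1)$.
- Any remaining atom has at least $k^{1/4}$ giant nodes. Charge at most $k^{3/4}\log k=O(k_B)$ to each.

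*Step 2: local elements.* For a thin atom $M$, choose an odd prime $p$ with $b<p\le2b+1$. Any $p$-cycle in $\mathrm{Alt}_k$ lifts to an element of $M$ of $p$-power order. Since $b<p$, this lift fixes pointwise every row that it stabilizes. It is therefore supported on the $p$ rows of the cycle.

*Step 3: nesting.* Let $M\ne M'$ be thin atoms with intersecting supports, with parameters $(k,b)$ and $(k',b')$, where $k'\le k$. We show that the support of $M'$ lies in one row of $M$.

If $M\le M'$, then $M\le M'^*$, whose orbits have size at most $b'<k$. This is impossible, so $M'$ normalizes $M$ by (A3). Moreover $[M,M']\le M^*$. Indeed, either $M'\le M^*$, or the two atoms normalize each other and $[M,M']\le M\cap M'\le M^*$.

If $x$ lies in row $i$, the image of its stabilizer $M_x$ has index at most $b<k-1$ in the stabilizer $\mathrm{Alt}_{k-1}$ of $i$. It therefore equals that stabilizer, and so determines $i$. Conjugation by $M'$ does not change this image. Hence $M'$ stabilizes every row.

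Some nontrivial $M'$-orbit thus lies in a row $R$, and $k'\le b$. The support of $M'$ has fewer than $b^{3/2}<k$ points, so it misses some row $R'$.

Suppose a nontrivial $M'$-orbit $O$ lies outside $R$. As $p\le k-1$, Step 2 gives $a\in M$ that sends $R$ to $R'$ and fixes $O$ pointwise. The atoms $M'$ and $aM'a^{-1}$ have different supports, but they induce the same nontrivial group on $O$. This contradicts (A2) for the stabilizer of $O$.

*Step 4: the ordering.* By Step 3, any two supports or rows of thin atoms are nested or disjoint. Order $\Omega$ so that all of them are intervals. Fix an initial segment $\Sigma$ and put $L=Q[\Sigma]\times Q[\Omega\setminus\Sigma]$. Over the factors $N/N'$ of a composition series,
$$[Q:L]=\prod[N:(L\cap N)N'].$$
Abelian factors and atoms that are not thin contribute $2^{O(n)}$. A thin atom supported on one side of the cut lies in $L$ and contributes $1$.

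The remaining thin atoms all move the last point of $\Sigma$. By Step 3, each of their degrees is less than the square root of the next larger one. So their degrees sum to at most $2n$.

Suppose one of them has $j$ whole rows before the cut and $j'\ge k-1-j$ after it. By Step 2, the image of $L\cap M$ in $\mathrm{Alt}_k$ contains all $p$-cycles on either side. Its order is therefore at least $j!\,j'!/(p!)^2$, and its index is at most $k2^k(p!)^2=2^{O(k)}$. Multiplying these bounds proves (b). ∎

### B.4 Proof of Proposition 5

We first replace a linear action by a permutation action on a spanning family of subspaces. Their sum need not be direct.

**Lemma 9.** *There is an absolute constant $C_1$ with the following property. Let a compact group $K$ with abelian identity component act unitarily on $W$, where $\dim W=n\ge1$. Then there are a finite $K$-set $\Omega$ and nonzero subspaces $W_\omega$ spanning $W$ such that:*

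- *$gW_\omega=W_{g\omega}$ for all $g\in K$;*
- *$\sum_\omega\dim W_\omega\le2n-1$;*
- *the stabilizer of $\omega$ induces a group of order at most $C_1^{\dim W_\omega}$ on $\mathbb P(W_\omega)$.*

*Proof.* We use two known facts.

1. A simple group of Lie type with a nontrivial projective complex representation of degree $d$ has order $2^{O(\log^2d)}$ (Landazuri and Seitz, 1974).
2. There is $k_0\ge25$ such that, for $k\ge k_0$, the only nontrivial irreducible projective representation of $\mathrm{Alt}_k$ of degree below $k^2/5$ is the standard one, of degree $k-1$ (Schur, 1911; Rasala, 1977).

Induct on $n$, the case $n=1$ being clear. If $W$ is reducible, unite the families for its summands. If $K$ transitively permutes subspaces $W_1,\dots,W_k$ spanning $W$, then a family for the stabilizer of $W_1$ induces one for $K$. Its total dimension is at most $k(2\dim W_1-1)$. This handles imprimitive representations.

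Suppose $W$ is primitive. By Clifford theory, normal subgroups act isotypically, so abelian normal subgroups act by scalars. The projective image of $K$ is then finite. Let $P$ be its finite preimage in $\mathrm{SU}(W)$.

The generalized Fitting subgroup of $P$ is a central product of $Z(P)$ and groups $J_1,\dots,J_s$. Each $J_i$ is quasisimple or a normal $p$-subgroup of class two, and the centralizer of their product is $Z(P)$ (see Collins, 2008). An irreducible constituent of the restriction of $W$ is a tensor product of faithful $J_i$-modules of degrees $d_i\ge2$. Thus $\prod d_i\le n$ and $s\le\log_2n$. Writing $\operatorname{Aut}_c$ for the automorphisms fixing the center pointwise,
$$|P/Z(P)|\le s!\prod_i|\operatorname{Aut}_c(J_i)|.$$

For a $p$-group factor, the center is cyclic and has index $d_i^2$, so $|\operatorname{Aut}_c(J_i)|=2^{O(\log^2d_i)}$. For a quasisimple factor with simple quotient $T$, we have $|\operatorname{Aut}_c(J_i)|\le|T|^2$, because $T$ is generated by two elements.

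Suppose no such $T$ is $\mathrm{Alt}_k$ with $k\ge k_0$ and $k^2>5n$. The classification and fact 1 give
$$\log|P/Z(P)|=O(\sqrt n\log^2n)=O(n).$$
In this case the single subspace $W$ suffices.

Otherwise, by fact 2, some $J_i\cong\mathrm{Alt}_k$ acts by copies of its standard representation. It is normal, since a second conjugate would force $n\ge(k-1)^2$. Hence $K$ transitively permutes the fixed spaces of its $k$ point stabilizers. These spaces span $W$ and have dimension $e=n/(k-1)\le(k-1)/2$. Induction gives total dimension at most $k(2e-1)=2n+2e-k\le2n-1$. ∎

**Proof of Proposition 5.** By self-duality we may use tensors in place of forms. Take $\Omega$ from Lemma 9. Let $Q$ be the permutation group induced on it, and order $\Omega$ by Lemma 8. For
$$u=u_1\otimes\dots\otimes u_l,\qquad u_j\in W_{\omega_j},\qquad\omega_1\le\dots\le\omega_l,$$
put $\tau_u=\int_Khu\,dh$.

*The stabilizer.* The functions $\gamma\mapsto\langle\gamma u,v\rangle$ span the algebra generated by the matrix entries of $\Gamma$. This holds because the $W_\omega$ span $W$ and the factors of a monomial can be reordered. By self-duality the algebra is closed under conjugation, so it is dense in $C(\Gamma)$ by Stone–Weierstrass. If $\gamma$ fixes every $\tau_u$, then Haar measure on $K$ equals its translate on $\gamma K$. Hence $\gamma\in K$.

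*The cut rank.* Split $u=u'\otimes u''$ after position $j$, and put $\omega=\omega_j$. Say that an element of $K$ is *scalar at* $\alpha\in\Omega$ if it fixes $\alpha$ and acts on $W_\alpha$ by a scalar. Let $D$, $L_1$ and $L_2$ consist of the elements that are scalar at every $\alpha$, at every $\alpha\ge\omega$, and at every $\alpha\le\omega$, respectively. The subgroup $D$ is normal.

Let $L_i'$ be the closed commutator subgroup of $L_i$. Then $L_1'$ acts trivially on $\sum_{\alpha\ge\omega}W_\alpha$ and preserves $\sum_{\alpha\le\omega}W_\alpha$. The symmetric statement holds for $L_2'$. So these two groups commute, and for $l_i\in L_i'$,
$$l_1l_2u=l_1u'\otimes l_2u''.$$
Put $L=L_1'L_2'D$. The average of $u$ over $D$ is $u$ or $0$, so its average over $L$ has rank at most one across the cut. Therefore $\tau_u$ has rank at most $[K:L]$ across it.

It remains to bound this index. The group $D$ has index at most $C_1^{2n}$ in the kernel of $K\to Q$. Put $\Sigma=\{\alpha\le\omega\}$. The images of $L_1$ and $L_2$ have index at most $2nC_1^{2n}$ in $Q[\Sigma]$ and $Q[\Omega\setminus\Sigma]$, respectively. Passing to their commutator subgroups costs a factor $2^{O(n)}$, by Lemma 8(a). Lemma 8(b) now gives $[K:L]=2^{O(n)}$. ∎

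### B.5 Proof of Theorem 4

Let $\mathfrak g$ be a complex simple Lie algebra of rank $r$, with irreducible modules $V_\mu$. Each class $a$ of weights modulo the root lattice has a unique minimal dominant weight, which is zero or minuscule. We call it minuscule in either case, and write $V_a$ for its module. Let $F_{\mathfrak g}$ be the sum of the $V_\eta$ over the one or two dominant roots $\eta$.

Every fundamental module has dimension $2^{O(r)}$. In the classical types these are spin modules or summands of exterior powers, and there are only finitely many exceptional types.

**Lemma 10.**

*(a) There are finitely many invariant multilinear forms on $\mathfrak g$, of cut rank $2^{O(r)}$, whose stabilizer in $\operatorname{Aut}\mathfrak g$ is the inner automorphism group.*

*(b) Each summand of $F_{\mathfrak g}$ is reached from $Z_0=\mathbb C$ by equivariant surjections $Z_t\otimes\mathfrak g\to Z_{t+1}$ with $\dim Z_t\le2^{O(r)}$.*

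*(c) For each dominant $\mu$ there is a sequence $\mu=\mu^0,\mu^1,\dots$ of dominant weights in its class that is eventually minuscule. It satisfies $\dim V_{\mu^t}\le2^{O(r)}\dim V_\mu$, and there are equivariant surjections $V_{\mu^t}\otimes(\mathbb C\oplus F_{\mathfrak g})\to V_{\mu^{t+1}}$.*

*(d) For all classes $a,b$ there is an equivariant surjection $V_a\otimes V_b\to V_{a+b}$.*

*Proof.* (a) In type $\mathsf A_r$ with $r\ge2$, use $\operatorname{tr}(xyz+yxz)$. In type $\mathsf D_r$ with $r\ge5$, identify $\mathfrak g=\Lambda^2\mathbb C^{2r}$ and use $x_1\wedge\dots\wedge x_r$, which has cut rank at most $4^r$. Outer automorphisms negate these forms. In types $\mathsf D_4$ and $\mathsf E_6$, use any finite set of tensors defining the adjoint group. The other types have no outer automorphisms.

(b) The long dominant root gives $\mathfrak g$ itself, so consider the short one. In type $\mathsf B_r$, use the chain $\Lambda^2,\Lambda^4,\dots,\Lambda^{2r}\cong\mathbb C^{2r+1}$. In type $\mathsf C_r$, the module is the traceless part of $\Lambda^2\mathbb C^{2r}$, which occurs in $\mathfrak g\otimes\mathfrak g$. In types $\mathsf F_4$ and $\mathsf G_2$, it occurs in a fixed tensor power of $\mathfrak g$.

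(c) Keep the current weight in the form $\mu'+\nu$, where $\mu'$, $\mu-\mu'$ and $\nu$ are dominant. Start with $\nu=0$, and repeat the following moves.

- If $\nu$ is minuscule and $\mu'\ne0$, transfer one fundamental weight from $\mu'$ to $\nu$.
- If $\nu$ is not minuscule, subtract from it a positive root that keeps it dominant. Such a root exists because covers in the dominance order differ by positive roots (Stembridge, 1998).

The process ends at the minuscule weight of the class, and we continue the sequence constantly from there.

Let $\theta$ be the highest root. Fundamental weights pair with $\theta^\vee$ to integers between $1$ and $6$, and subtracting a positive root cannot increase this pairing. So $\nu$ is always a sum of at most $12$ fundamental weights. Consequently
$$\dim V_{\mu'+\nu}\le\dim V_{\mu'}\dim V_\nu\le2^{O(r)}\dim V_\mu.$$

Finally, suppose $\kappa$, $\eta$ and $\kappa+w\eta$ are dominant, with $w$ in the Weyl group. Then $V_{\kappa+w\eta}$ occurs in $V_\kappa\otimes V_\eta$, by a case of the Parthasarathy–Ranga Rao–Varadarajan theorem (Kumar, 1988). Every root is conjugate to a dominant root, which gives the surjections.

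(d) The cases $a=0$, $b=0$ and $a+b=0$ are immediate. The others are given by wedge products and their duals in type $\mathsf A$, by Clifford multiplication and its transposes in type $\mathsf D$, and by the cubic form in type $\mathsf E_6$. ∎

**Proof of Theorem 4.** It suffices to construct a narrow scalar network $\phi$ with zero set $H$. Indeed, any symmetry $g$ of its architecture satisfies $\phi(g)=\phi(\mathrm{Id})=0$.

*Step 1: passing to a subgroup.* Suppose $\phi'$ is such a network for a closed subgroup $H'\le H$ of index $t=2^{O(n)}$. Inducing its layers gives a narrow $H$-network that computes the vector $(\phi'(hx))_{H'h}$. Coordinatewise products and sums give the power sums of this vector. Newton's identities then give $\prod_{H'h}\phi'(hx)$, using $O(t)$ further coordinates. The zero set of this product is $H$.

Let $S=[H^0,H^0]$, where $H^0$ is the identity component, and let $\widetilde S$ be its simply connected cover. Write its complexified Lie algebra as a sum of simple ideals $\mathfrak s=\bigoplus_{i\in\mathcal I}\mathfrak s_i$. Their ranks sum to at most $n$. Identify each $\mathfrak s_i$, together with its compact form, with a fixed model of its type. Make all choices in Lemma 10 once for each model.

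Let $\Pi$ be the group of type-preserving permutations of $\mathcal I$. It acts on $\mathfrak s$ through these identifications. A simple Lie algebra has outer automorphism group of order at most six. After passing to a subgroup of index at most $6^n$, we may therefore assume that $H$ acts on $\mathfrak s$ through $\operatorname{Ad}(S)\rtimes\Pi$. Define
$$\Gamma=\{\gamma\in\mathrm O(n):\operatorname{Ad}\gamma\text{ preserves }\mathfrak s\text{ and acts on it as some }\pi_\gamma\in\Pi\}.$$
Put $\widehat H=S\Gamma$ and $K=H\cap\Gamma$. Then $H=SK$. The identity component of $K$ centralizes $S$, so it is abelian.

We will show that the set $G$ of B.2 equals $H$.

*Step 2: $G\subseteq\widehat H$.* The module $\operatorname{End}V=V\otimes V$ is available for $\mathrm O(n)$. Let $p_i$ be its orthogonal projection onto $\mathfrak s_i$. Apply Lemma 7, with $\mathrm O(n)$ as the larger group, to the bilinear form $\sum_i\operatorname{tr}(p_i(y)p_i(z))$. Its radical is $\mathfrak s^\perp$, so each $g\in G$ normalizes $\mathfrak s$.

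Next, for each type and each form $o$ of Lemma 10(a), apply Lemma 7 to $\sum_i o(p_i\cdot,\dots,p_i\cdot)$, summed over the factors of that type. It follows that each isomorphism $\mathfrak s_i\to\mathfrak s_j$ induced by $g$ is inner on the model. Hence $g\in S\Gamma$.

*Step 3: making the input minuscule.* Decompose
$$V=\bigoplus_\lambda V_\lambda\otimes W_\lambda,\qquad V_\lambda=\bigotimes_{i\in\mathcal I}V_{\lambda_i},\qquad W_\lambda=\operatorname{Hom}_{\mathfrak s}(V_\lambda,V).$$
The group $\Pi$ acts on the spaces $V_\lambda$ by permuting tensor factors. The group $\Gamma$ acts on $\bigoplus W_\lambda$ by $\varphi\mapsto\gamma\varphi\pi_\gamma^{-1}$. Apply Lemma 10(c) to each $\lambda_i$, and put
$$V^t=\bigoplus_\lambda\Big(\bigotimes_iV_{\lambda_i^t}\Big)\otimes W_\lambda.$$
This is a module for $\widetilde S\rtimes\Gamma$ of dimension $2^{O(n)}$.

The kernel of $\widetilde S\rtimes\Gamma\to\widehat H$ consists of the pairs $(z,\bar z^{-1})$, where $z$ is central in $\widetilde S$ and $\bar z$ is its image in $S$. Since $\lambda_i^t$ and $\lambda_i$ have the same central character, this kernel acts trivially. So $V^t$ is an $\widehat H$-module.

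Put $F_i=F_{\mathfrak s_i}$. The module $\mathfrak s\subseteq\operatorname{End}V$ is available for $\widehat H$. Running the chains of Lemma 10(b) in parallel on the factors of each type shows that $F=\bigoplus_iF_i$ is available. The Killing forms of the factors likewise make the permutation module $\mathbb C^{\mathcal I}$ available.

Make $E=\bigotimes_i(\mathbb C\oplus F_i)$ a commutative algebra by setting $F_i^2=0$. It is generated by $F$ and has dimension $2^{O(n)}$, so it is available by the chain rule.

Tensoring the maps of Lemma 10(c) over $i$ gives surjections $V^t\otimes E\to V^{t+1}$. They commute with $\Gamma$, because the choices were made on the models. By the chain rule, every $V^t$ is available.

For large $t$, put $V'=V^t\oplus\mathbb C^{\mathcal I}$. Grouping terms by the characters $a$ of the center of $\widetilde S$, we obtain
$$V'=\bigoplus_aV_a\otimes W_a,\qquad W:=\bigoplus_aW_a=\Big(\bigoplus_\lambda W_\lambda\Big)\oplus\mathbb C^{\mathcal I}.$$
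Here $V_a$ is a tensor product of minuscule modules, and $\mathbb C^{\mathcal I}$ is placed in degree $a=0$.

We have $\dim W\le2n$. The action of $\Gamma$ on $W$ is faithful, since it determines $\pi_\gamma$ and then the action on $V$. It is also self-dual. Indeed, $V\cong V^*$, and isomorphisms $V_\mu^*\cong V_{\mu^*}$ chosen on the models give $\Gamma$-compatible isomorphisms $W_\lambda^*\cong W_{\lambda^*}$. So Proposition 5 applies to $K\le\Gamma$ acting on $W$.

*Step 4: lifting forms.* Put $\mathcal R=\bigoplus_aV_a$, summed over all central characters. It has dimension $2^{O(n)}$. Lemma 10(d), applied factor by factor, defines a multiplication on $\mathcal R$ that is equivariant under $\widetilde S\rtimes\Pi$. It need not be associative.

Let $\iota_l$ be the form that multiplies $l$ arguments from left to right and projects onto $V_0=\mathbb C$. Its cut rank is at most $\dim\mathcal R$. Each map $V_a\otimes V_b\to V_{a+b}$ is surjective, so $\iota_l$ is nonzero on $V_{a_1}\times\dots\times V_{a_l}$ exactly when $\sum a_j=0$.

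Call an $l$-linear form $\tau$ on $W$ *balanced* if it vanishes on $W_{a_1}\times\dots\times W_{a_l}$ whenever $\sum a_j\ne0$. Let $\widetilde\tau$ be the restriction of $\iota_l\otimes\tau$ to $V'\subseteq\mathcal R\otimes W$. On balanced forms, the map $\tau\mapsto\widetilde\tau$ is injective and $\Gamma$-equivariant. Its values are $S$-invariant, and it multiplies cut rank by at most $\dim\mathcal R$.

Now let $\tau$ be one of the forms given by Proposition 5. It is balanced, because $K$ contains the center of $S$. Thus $\widetilde\tau$ is invariant under $SK=H$ and has cut rank $2^{O(n)}$.

Let $g\in G$. By Step 2, $g=s\gamma$ with $s\in S$ and $\gamma\in\Gamma$, and then $\gamma\in G$. Lemma 7 shows that $\gamma$ fixes every such $\widetilde\tau$, and hence every such $\tau$. Proposition 5 gives $\gamma\in K$. Therefore $G=H$.

*Step 5: one network.* By Hilbert's basis theorem, finitely many narrow real scalar networks $f_j$ already cut out $G$. Run them in series, retaining the input and one accumulator, to compute
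$$\phi=\sum_j\big(f_j-f_j(\mathrm{Id})\big)^2.$$
This network is narrow and has zero set $H$. ∎

### B.6 Proof of Corollary 6

By Zariski density, $H$-equivariant polynomial layers are $\mathbf H(\mathbb R)$-equivariant, and $H$-invariant channels are $\mathbf H(\mathbb R)$-invariant. This is the argument of Hume et al., and it gives the inclusion.

For equality, choose a complex change of basis $T$ that carries the quadratic form to the standard one and a maximal compact subgroup of $\mathbf H$ into $\mathrm O(n)$. Then $T\mathbf HT^{-1}$ is the Zariski closure of a compact group $H_c\le\mathrm O(n)$.

Complexify the narrow scalar networks for $H_c$, including the inner products. Their common stabilizer in $\mathrm{GL}_n(\mathbb C)$ is an algebraic subgroup of $\mathrm O_n(\mathbb C)$. It is closed under complex conjugation, and hence under Hermitian adjoints. A self-adjoint algebraic group is the Zariski closure of its unitary elements (Onishchik and Vinberg, 1990). Here the unitary elements are real, and they form $H_c$ by Theorem 4. So the stabilizer is $T\mathbf HT^{-1}$, and finitely many of the networks already define it.

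Precompose these networks with $T$, restrict to real inputs, and take real and imaginary parts of the outputs. The hidden spaces become real algebraic representations of $\mathbf H(\mathbb R)$ of twice the dimension. Real inputs are Zariski dense, so the common stabilizer in $\mathrm{GL}_n(\mathbb R)$ is $\mathbf H(\mathbb R)$. Running the networks in series and summing their outputs with free coefficients gives the required architecture. ∎
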